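# Formulas for the Canonical Controller: A Sharp Lambert Barrier and Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical quasi-Newton updates are given by formulas. The determinant-one least-change update for the affine-invariant metric, called the canonical controller by Li (2026), is computed by an iteration that takes a matrix logarithm at every step. We determine how closely a formula can follow it. Fix $m\ge1$ secant equations in dimension $m+n$, with $n\ge2$, and let $D$ bound the distance from the identity to the controller. Every fixed finite program of semialgebraic operations and exponentials has worst-case affine-invariant error at least
$$\gamma(\log D-\log\log D)-O(1),\qquad \gamma^2=\frac{kn}{n-k},\quad k=\min(m,n-1).$$
The block form of Hoshino's 1972 update, sized to determinant one, attains this bound up to an additive constant. Sized BFGS and DFP have worst-case error $\Omega(D)$.

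With one layer of logarithms, the optimal error is $\Theta(\log\log D)$. With two layers it is $\Theta(\log\log\log D)$ when $(m,n)=(3,4)$. These two upper bounds come from a step that uses one matrix logarithm and one algebraic solve to turn an error $\varepsilon$ into $O(\log(2+\varepsilon))$. Dimensions are fixed throughout, and algebraic solves are not charged.

## 1 Introduction

A multi-secant update selects a symmetric positive definite (SPD) matrix $P$ with prescribed action $PA=B$. Here $A,B\in\mathbb R^{d\times m}$, and the data are *admissible* if $A^\top B$ is SPD. Li (2026) makes this selection in the affine-invariant metric $d_{\rm AI}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$. The canonical controller and its cost are
$$s_A(B)=\operatorname*{arg\,min}_{P\succ0,\ PA=B,\ \det P=1}d_{\rm AI}(I,P),\qquad \mathfrak C_A(B)=d_{\rm AI}(I,s_A(B)).$$
Li's solver takes one matrix logarithm per iteration. From initial radius $D_0\ge\mathfrak C_A(B)$, its a priori bound reaches unit error after order $D_0\log D_0$ iterations.

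The strongest possible improvement would replace the iteration by a formula, as other least-change principles do for BFGS and DFP. A formula at bounded distance from $s_A(B)$ would already be an equivalent preconditioner up to a constant factor. We show that no algebraic formula has this property when $n=d-m\ge2$. On inputs of cost at most $D$, the best attainable error is
$$\gamma\,W(D)+O(1),\qquad \gamma=\sqrt{\frac{kn}{n-k}},\quad k=\min(m,n-1). \tag{1}$$
Here $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$, so that $W(D)=\log D-\log\log D+o(1)$.

The obstruction is a growth rate. Along an explicit algebraic curve of inputs with parameter $T$, one coordinate of the controller grows like $\log T/\log\log T$. A program needs two nested logarithms to produce that rate.

**Contributions.**

1. **A sharp barrier for logarithm-free formulas.** We prove the lower bound in (1) for all $m\ge1$ and $n\ge2$. The formula may use eigendecompositions, polynomial roots and exponentials, and its output need not be feasible.
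2. **An optimal classical update.** The sized block Hoshino update attains (1), with an explicit bound on every admissible input.
3. **The value of a logarithm.** For fixed dimensions, $j$ nested logarithms achieve error $O(\log^{(j+1)}D)$, where $\log^{(j)}$ is the $j$-fold iterate. This order is optimal for $j=0,1$ whenever $n\ge2$, and for $j=2$ when $(m,n)=(3,4)$.

Hoshino's formula and the theory of exp-log growth rates are classical. The new ingredients are a Lambert comparison between Hoshino's update and the controller, the hard input families, and the refinement step.

**Organization.** Section 3 gives the optimal formula, Section 4 the lower bounds, and Section 5 the refinement. The proofs are in Appendices A–C, and Appendix D compares the closest results.

## 2 Related Work

**Affine-invariant projection.** Li (2026) proves that the action fibers are totally geodesic, reduces the controller to an active subspace, and gives a linearly convergent solver. The sharpness statements for that solver concern its Hessian majorant and residual certificates, and do not restrict other algorithms. Lim (2004) gives explicit projections onto certain other geodesic submanifolds, so closed forms do occur in this geometry.

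**Secant updates.** Least-change derivations of quasi-Newton formulas are given by Dennis and Schnabel (1979) and Fletcher (1991). We use the self-dual update of Hoshino (1972), written for several secants and sized in the manner of Oren and Luenberger (1974). No novelty is claimed for that formula. Our refinement uses log-determinant barycenters of the kind studied by Chebbi and Moakher (2012) and Sra (2016).

**Lower bounds.** Criscitiello and Boumal (2022) prove oracle lower bounds for classes of geodesically convex functions. Such bounds do not apply to an explicit objective whose data the algorithm can read. Our argument instead follows Hardy's comparison of orders of infinity. Van den Dries, Macintyre and Marker (1997) used transseries to show that certain functions are not asymptotic to any exp-log expression, and we rely on their construction.

**Scope.** We work with exact real numbers and admissible data. The resource counted is the nesting depth of logarithms.

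## 3 Action Fibers and the Hoshino Curve

Fix $m\ge1$ and $n=d-m\ge2$. For $n=1$ the feasible set is a point. Let the columns of $V$ be an orthonormal basis of $\ker A^\top$, and put
$$K=A^\top B,\qquad N=V^\top B,\qquad P(S)=BK^{-1}B^\top+VSV^\top,\qquad \delta=\frac{\det A^\top A}{\det K}.$$

We use two facts from Li (2026, Theorem 5, its proof, and Section 5.1).

- The map $S\mapsto P(S)$ is a totally geodesic isometric embedding of the $n\times n$ SPD matrices. Its image is $\{P\succ0:PA=B\}$, and $\det P(S)=\det S/\delta$. The controller is unique; write it as $P_\star=P(S_\star)$.
- On the orthogonal complement of the columns of $A$ and $B$, the controller acts as a scalar.

We represent a tangent vector $S^{1/2}ZS^{1/2}$ by its *whitened* form $Z$, whose norm is $\|Z\|_F$.

The block Hoshino update of $tI$ is
$$H_t=tI+2BK^{-1}B^\top-(B+tA)(K+tA^\top A)^{-1}(B+tA)^\top .$$
Define also
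$$F(t)=t\Big[I+N\big(tK+K(A^\top A)^{-1}K\big)^{-1}N^\top\Big],\qquad \sigma(x)=\frac{e^x}{1+e^x}. \tag{2}$$

**Lemma 1 (Hoshino curve and resolvent).** *Let $S\succ0$, $P=P(S)$ and $J=P^{-1/2}VS^{1/2}$.*

1. *We have $H_t=P(F(t))$. In the Loewner order, $F(t)$ is strictly increasing and $F(t)/t$ is nonincreasing. Exactly one $\hat t>0$ satisfies $\det H_{\hat t}=1$. It is the positive root of*
$$t^n\det(B^\top B+tK)=\det(K+tA^\top A). \tag{3}$$
2. *We have $J^\top J=I$ and, for every real $s$,*
$$\Pi_s:=J^\top\sigma(\log P-sI)J=S^{1/2}\big(S+F(e^s)\big)^{-1}S^{1/2}. \tag{4}$$
3. *If $\det S=\delta$, then $S=S_\star$ if and only if*
$$J^\top(\log P)J=\tau I\quad\text{for some }\tau\in\mathbb R. \tag{5}$$

We call $H_{\hat t}$ the *sized Hoshino update*. It requires only the $m\times m$ Gram matrices and the scalar equation (3).

**Theorem 1 (Lambert bound).** *For all admissible data with $n\ge2$,*
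$$\boxed{d_{\rm AI}\big(H_{\hat t},s_A(B)\big)\le\gamma\,W\big(2+\log\operatorname{cond}s_A(B)\big)\le\gamma\,W\big(2+\sqrt2\,\mathfrak C_A(B)\big).}$$

For example, the Lambert factor is below $2.7$ whenever the controller has condition number at most $10^{16}$.

## 4 Lower Bounds for Formulas

**Definition 1 (Formula and depth).** A *formula* is a finite straight-line program. Each instruction applies one of the following to inputs or earlier results:

- a semialgebraic function with arbitrary real coefficients;
- the real exponential;
- the real logarithm, set to $0$ on nonpositive arguments.

Its *depth* is the largest number of logarithms on a chain of dependent instructions. For a formula $\mathcal Q$ with SPD output on all admissible data of size $d\times m$, put
$$\operatorname{Err}_{\mathcal Q}(D)=\sup_{\mathfrak C_A(B)\le D}d_{\rm AI}\big(\mathcal Q(A,B),s_A(B)\big).$$

A semialgebraic family of nonempty sets has a semialgebraic selection. Depth zero therefore includes finite branching, matrix factorizations, eigendecompositions, matrix roots and exponentials, and exact solution of polynomial systems. In particular, $H_{\hat t}$ has depth zero. A matrix logarithm adds at most one to the depth, and $j$ iterations of Li's solver add at most $j$.

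**Theorem 2 (Depth barriers).** *Fix $m\ge1$, $n\ge2$ and a formula $\mathcal Q$. The following hold as $D\to\infty$, with additive constants depending on $\mathcal Q$.*

1. *If $\mathcal Q$ has depth zero, then $\operatorname{Err}_{\mathcal Q}(D)\ge\gamma W(D)-O(1)$.*
2. *If $\mathcal Q$ has depth at most one, then $\operatorname{Err}_{\mathcal Q}(D)\ge\gamma\log\log D-O(1)$.*
3. *If $(m,n)=(3,4)$ and $\mathcal Q$ has depth at most two, then $\operatorname{Err}_{\mathcal Q}(D)\ge2^{-1/2}\log\log\log D-O(1)$.*

Since $|W(cx)-W(x)|\le|\log c|$, Theorem 1 matches part 1 up to an additive constant. Parts 1 and 2 already apply to one secant in dimension three.

The hard inputs do not depend on $\mathcal Q$. They are built from the planar secant
$$a=e_1,\qquad b=e_1+\sqrt T\,e_2, \tag{6}$$
and, for part 3, the same secant with $a$ and $b$ exchanged. They also separate Hoshino's update from the two standard ones.

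**Proposition 1 (BFGS and DFP).** *Fix $m\ge1$ and $n\ge2$. Apply block BFGS or block DFP to $tI$, choosing $t$ so that the result has determinant one. Both rules have $\operatorname{Err}(D)=\Omega(D)$.*

## 5 Refinement by One Logarithm

Let $S_{\rm in}\succ0$ be any trial point, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $P(S_{\rm in})$. Compute
$$\ell_i=\log\lambda_i,\qquad h_i=\ell_{i+1}-\ell_i,\qquad t_i=\sqrt{\lambda_i\lambda_{i+1}}.$$
Then solve the following system for $S\succ0$, $t>0$ and $\alpha\in[0,1]^{d-1}$:
$$\begin{gathered}
\sum_{i=1}^{d-1}h_i\Big[(S+F(t_i))^{-1}-\alpha_iS^{-1}\Big]+2(S+F(t))^{-1}-S^{-1}=0,\\
\det S=\delta,\qquad \alpha_i=1\ \text{ if }t_i<t,\qquad \alpha_i=0\ \text{ if }t_i>t.
\end{gathered}\tag{7}$$
Once the $h_i$ are known, this system is semialgebraic. The step therefore adds at most one to the depth.

**Theorem 3 (Logarithmic error reduction).** *For all admissible data and every $S_{\rm in}\succ0$, system (7) has a solution. Every solution satisfies*
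$$d_{\rm AI}(S,S_\star)\le C_d\log\big(2+d_{\rm AI}(S_{\rm in},S_\star)\big),$$
*where $C_d$ depends only on $d$.*

**Corollary 1 (Matching orders).** *Fix $m\ge1$ and $n\ge2$. For each $j\ge0$, some formula of depth at most $j$ has feasible output and error $O(\log^{(j+1)}D)$. Hence all three orders in Theorem 2 are attained.*

*Moreover, $\log^*D$ refinements of $H_{\hat t}$ give error bounded in terms of $d$ alone on inputs of cost at most $D$. Here $\log^*D$ is the least $j$ with $\log^{(j)}D\le e$.*

## 6 Discussion

**Why Hoshino's update appears.** By (4), the Hoshino curve describes the compressed resolvent of every feasible matrix. Equation (5) says that certain spectral distributions of $\log P-\tau I$ have mean zero. The choice $S=F(e^\tau)$ says that $\tanh(x/2)$ has mean zero under the corresponding distributions. The Lambert function measures the largest discrepancy between these two conditions.

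**Limits of the results.** We do not claim that (7) can be solved at the cost of one iteration of Li's method. Its purpose is to show that the depth barriers have the right order. The lower bounds concern fixed programs, and do not cover loops whose length grows with the input or unrestricted trigonometric functions. Bounded error requires depth at least two whenever $n\ge2$, and at least three for $(m,n)=(3,4)$. We leave open whether some fixed depth suffices.

## Reproducibility Statement

All results are proved in the appendices from the published facts stated in the text. The hard inputs are explicit, and no computation is used as evidence.

## Broader Impact Statement

The results concern the approximation of a matrix projection. They may inform the choice of secant updates and involve no data or deployed system.

## Appendix A. Proofs for the Hoshino Update

### A.1 Proof of Lemma 1

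Put $P_\circ=BK^{-1}B^\top$. The symmetric matrix $H_t-P_\circ$ annihilates $A$, and
$$V^\top(H_t-P_\circ)V=tI+N\big[K^{-1}-(K+tA^\top A)^{-1}\big]N^\top=F(t).$$
Thus $H_t=P(F(t))$. This expression shows that $F$ is strictly increasing. Expression (2) shows that $F(t)/t$ is nonincreasing, and that
$$tI\preceq F(t)\preceq c\,tI \tag{8}$$
for a constant $c$ depending on the data. Hence $\det F(t)$ increases from $0$ to $\infty$.

We have $B^\top B-N^\top N=K(A^\top A)^{-1}K$. The determinant lemma then gives
$$\frac{\det F(t)}\delta=\frac{t^n\det(B^\top B+tK)}{\det(K+tA^\top A)},$$
which proves part 1.

The Woodbury identity, applied twice, gives
$$V^\top(P_\circ+tI)^{-1}V=t^{-1}\big[I-N(tK+B^\top B)^{-1}N^\top\big]=F(t)^{-1}.$$
A third application gives $V^\top(P+tI)^{-1}V=(S+F(t))^{-1}$. Multiplying on both sides by $S^{1/2}$ proves (4). Letting $t\to0$ gives
$$V^\top P(S)^{-1}V=S^{-1}, \tag{9}$$
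and hence $J^\top J=I$.

Finally, the differential of $\frac12\|\log P\|_F^2$ is $\operatorname{tr}(P^{-1}\log P\,dP)$, and $dP=V\,dS\,V^\top$. The whitened gradient in $S$ is therefore $J^\top(\log P)J$. Whitened tangents to $\{\det S=\delta\}$ are the trace-free symmetric matrices, so (5) is the stationarity condition. It is sufficient because squared distance is geodesically convex. ∎

### A.2 Proof of Theorem 1

Let $\tau$ be the multiplier in (5). Put $t_\star=e^\tau$, $\Lambda=\log\operatorname{cond}P_\star$ and $w=W(\Lambda+2)$.

**Step 1: comparison at the true multiplier.** Fix a unit vector $v\in\mathbb R^n$. Let $\nu$ be the spectral probability measure of $\log P_\star-\tau I$ at the unit vector $Jv$. By (5), $\nu$ has mean zero. In particular $\tau$ lies between the extreme eigenvalues of $\log P_\star$, so $\nu$ is supported in $[-\Lambda,\Lambda]$.

On that interval,
$$x=\log\sigma(x)+\log(1+e^x),\qquad \frac{\log(1+e^x)}{\sigma(x)}=(1+e^{-x})\log(1+e^x)\le\Lambda+2 .$$
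Put $p=v^\top\Pi_\tau v=\int\sigma\,d\nu$. Integration and Jensen's inequality give
$$0\le\log p+(\Lambda+2)p.$$
Thus $p^{-1}\log p^{-1}\le\Lambda+2$, which means $p\ge e^{-w}$. Replacing $x$ by $-x$ gives $1-p\ge e^{-w}$.

Let $Y=S_\star^{-1/2}F(t_\star)S_\star^{-1/2}$. By (4), $\Pi_\tau=(I+Y)^{-1}$ and $I-\Pi_\tau=(I+Y^{-1})^{-1}$. Since $v$ was arbitrary, $e^{-w}I\preceq Y\preceq e^wI$. The log-eigenvalues $z_1,\dots,z_n$ of $F(t_\star)^{-1}S_\star$ therefore satisfy $|z_i|\le w$.

**Step 2: inactive directions.** Suppose $N^\top x=0$ and $x\neq0$. Then $Vx$ is orthogonal to the columns of $A$ and $B$, so $P_\star Vx=cVx$ for a scalar $c$. It follows that $S_\star x=cx$ and $Jx=Vx$. Equation (5) now gives $c=t_\star$. Also $F(t)x=tx$ for all $t$. Hence $S_\star-F(t_\star)$ has rank at most $m$, and $\|z\|_1\le mw$.

**Step 3: correcting the scale.** Put $\eta=\log(\hat t/t_\star)$, and let $\xi_1,\dots,\xi_n$ be the log-eigenvalues of $F(t_\star)^{-1}F(\hat t)$. By Lemma 1, each $\xi_i$ lies between $0$ and $\eta$. By Step 2, at least $n-m$ of them equal $\eta$. Since $\det F(\hat t)=\det S_\star$, we have $\sum\xi_i=\sum z_i$.

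For SPD matrices $X_1,X_2$, the vector $\log\lambda(X_1X_2)$ is majorized by $\log\lambda^\downarrow(X_1)+\log\lambda^\downarrow(X_2)$ (Bhatia, 1997, Section III.4). Apply this after congruence by $F(t_\star)^{-1/2}$. With $z$ sorted decreasingly and $\xi$ increasingly, it gives
$$d_{\rm AI}(S_\star,F(\hat t))\le\|z-\xi\|_2 .$$
In bounding the right side we may change the signs of both vectors, so assume $\eta\ge0$.

If $m<n$, then $(n-m)\eta\le\sum\xi_i\le mw$. Therefore
$$\|z-\xi\|_2^2\le w\|z\|_1+2\eta\sum_i\max(-z_i,0)+\eta\sum_iz_i=(w+\eta)\|z\|_1\le\frac{mn}{n-m}w^2 .$$

If $m\ge n$, the numbers $w-z_i+\xi_i$ are nonnegative and sum to $nw$. Their squares sum to $nw^2+\|z-\xi\|_2^2$, and this is at most $n^2w^2$. Hence $\|z-\xi\|_2^2\le n(n-1)w^2$.

In both cases the bound is $\gamma^2w^2$. The second inequality of the theorem follows from $\Lambda\le\sqrt2\|\log P_\star\|_F$. ∎

## Appendix B. Proofs of the Lower Bounds

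### B.1 Growth rates of formulas

**Lemma 2 (Growth gap).** *Let $\psi(T)$ be computed from one real variable $T$ by a formula of depth at most $j$. Then either $\psi$ is bounded above for large $T$, or there is $\epsilon>0$ with $\psi(T)\ge(\log^{(j)}T)^\epsilon$ for all large $T$. Here $\log^{(0)}T=T$.*

For semialgebraic $\psi$ and $j=0$, this follows from the Puiseux expansion at infinity. In general we use the following facts about the field $\mathbb T$ of logarithmic-exponential series in an infinite element $x$ (van den Dries et al., 1997; Aschenbrenner et al., 2017, Appendix A).

- $\mathbb T$ is an elementary extension of the real exponential field.
- $\mathbb T$ is the increasing union of the fields $\mathbb E_j$ of logarithm-free series in $x_j=\log^{(j)}x$. Each $\mathbb E_j$ is real closed, contains $\mathbb R$ and $x_j$, and is closed under $\exp$. Logarithms of its positive elements lie in $\mathbb E_{j+1}$.
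- The real powers of $x_j$ form a convex subgroup of the monomial group of $\mathbb E_j$. Consequently, an element of $\mathbb E_j$ larger than all real numbers exceeds $x_j^\epsilon$ for some real $\epsilon>0$.

We also use o-minimality: every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals (Wilkie, 1996).

*Proof.* Run the formula in $\mathbb T$ on the input $x$. By Tarski's theorem, a semialgebraic function over $\mathbb R$ maps tuples from the real closed field $\mathbb E_i$ into $\mathbb E_i$. Induction over the instructions gives $\psi(x)\in\mathbb E_j$. Hence $\psi(x)\le C$ for some real $C$, or $\psi(x)\ge x_j^\epsilon$ for some real $\epsilon>0$.

Consider the set of real $T$ satisfying the corresponding inequality. By o-minimality, this set or its complement contains a half-line $(T_0,\infty)$. The second alternative would transfer to $\mathbb T$ and contradict the inequality at $x$. ∎

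### B.2 The planar block

Let $T\ge1$ and $L=\log T$. The SPD solutions of the secant equation for (6) are
$$M(u)=\begin{pmatrix}1&\sqrt T\\ \sqrt T&T+Tu\end{pmatrix},\qquad u>0.$$
The hidden coordinate and the determinant both equal $Tu$. The whitened gradient is
$$g(u)=u\frac{d}{du}\,\frac12\|\log M(u)\|_F^2 .$$
It is strictly increasing, by strict geodesic convexity.

**Lemma 3 (Block gradient).** *Uniformly for $T\ge1$ and $0<u\le1$,*
$$g(u)=\omega(u)L+\log u+O(1),\qquad\text{where}\quad u/6\le\omega(u)\le u .$$

*Proof.* The eigenvalues $\lambda_\pm$ of $M(u)$ are the roots of $\lambda^2-(1+T+Tu)\lambda+Tu$. We have $1+T\le\lambda_+\le3T$, and therefore $u/3\le\lambda_-\le u$. Implicit differentiation gives
$$\omega(u):=\frac{d\log\lambda_+}{d\log u}=u\cdot\frac{\lambda_+-1}{\lambda_+}\cdot\frac{T}{\lambda_+-\lambda_-}\in[u/6,u].$$
Since $\lambda_+\lambda_-=Tu$, we have $g=\omega\log\lambda_++(1-\omega)\log\lambda_-$. The claim follows from $u|\log u|\le1$. ∎

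In particular, $g(1)>0$ for large $T$.

Two observations apply to both families below. First, consider direct sums of planar secants and coordinate lines. For diagonal $S$, the matrix $J^\top(\log P)J$ is diagonal. The minimizer over diagonal $S$ of determinant $\delta$ therefore satisfies (5), and is the controller.

Second, multiplying $B$ and $P$ by a common scalar leaves $J$ unchanged and only shifts $\tau$. We may therefore solve (5) before normalizing the determinant.

### B.3 Proof of Theorem 2, parts 1 and 2

**Step 1: the inputs.** Put $q=n-k\ge1$ and split
$$\mathbb R^d=(\mathbb R^2)^k\oplus\mathbb R^{m-k}\oplus\mathbb R^q .$$
Impose (6) in each plane. Impose $a=b=e_i$ on each coordinate of $\mathbb R^{m-k}$, and leave $\mathbb R^q$ unconstrained. Finally, multiply $B$ by $T^{-k/d}$. These data are admissible and semialgebraic in $T$.

**Step 2: the controller.** By the observations above and the strict monotonicity of $g$,
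$$P_\star=T^{-k/d}\big(M(u)^{\oplus k}\oplus I_{m-k}\oplus cI_q\big),\qquad u^kc^q=1,\qquad g(u)=\log c .$$
Put $y=\log(1/u)$, so that $g(u)=(k/q)y$. For large $T$ we have $g(1)>0$, which forces $u<1$. Lemma 3 gives
$$\omega(u)L=(n/q)\,y+O(1),\qquad \omega(u)\asymp e^{-y}.$$
Thus $y\to\infty$ and $ye^y\asymp L$, so
$$y=W(L)+O(1)=\log L-\log\log L+O(1). \tag{10}$$

Before normalization, $k$ log-eigenvalues of $P_\star$ equal $L+O(1)$, and the others are $O(\log L)$. Hence $\mathfrak C_A(B)\asymp L$. Given a large $D$, we may take $L$ to be a fixed small multiple of $D$. It therefore suffices to prove the bounds with $L$ in place of $D$.

**Step 3: a Lipschitz observable.** Let $V_1$ consist of the $k$ columns of $V$ that lie in the planes. For any SPD matrix $Q$, define
$$\Psi(Q)=T^{q/n}\,\frac{\det(V_1^\top Q^{-1}V_1)^{1/k}}{\det(V^\top Q^{-1}V)^{1/n}} .$$
This function is semialgebraic in $(T,Q)$ and invariant under scaling of $Q$. By (9), $\Psi(P_\star)=e^y$.

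Let $E_1\preceq E$ be the orthogonal projectors onto the ranges of $Q^{-1/2}V_1$ and $Q^{-1/2}V$. The whitened gradient of $\log\Psi$ is $E/n-E_1/k$. Its squared norm is
$$k\Big(\frac1k-\frac1n\Big)^2+\frac q{n^2}=\frac q{kn}=\gamma^{-2}.$$
Consequently,
$$d_{\rm AI}(Q,P_\star)\ge\gamma\,|\log\Psi(Q)-y| . \tag{11}$$

**Step 4: depth zero.** Let $Q_T$ be the output of the formula, and apply Lemma 2 to $\Psi(Q_T)$. Either $\log\Psi(Q_T)\le O(1)$, or $\log\Psi(Q_T)\ge\epsilon L$ for large $T$. In both cases, (10) and (11) give error at least $\gamma W(L)-O(1)$.

**Step 5: depth one.** The function $\psi=L/\Psi(Q_T)$ has depth at most one. By (10),
$$\log\Psi(Q_T)-y=\log\log L-\log\psi+O(1).$$
Lemma 2 gives $\log\psi\le O(1)$ or $\log\psi\ge\epsilon\log L$. In both cases, (11) gives error at least $\gamma\log\log L-O(1)$. ∎

### B.4 Proof of Theorem 2, part 3

Split $\mathbb R^7$ into three planes and an unconstrained line. Impose (6) in the first two planes and the reversed secant in the third. Multiply $B$ by $T^{-1/7}$.

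Before normalization, the solutions in the third plane are the matrices $M(u')^{-1}$, with whitened gradient $-g(u')$. Hence
$$P_\star=T^{-1/7}\big(M(u)\oplus M(u)\oplus M(u')^{-1}\oplus c\big),\qquad u'=u^2c,\qquad g(u)=-g(u')=\log c .$$

Take $T$ large enough that $g(1)>0$. If $u\ge1$, then $c>1$ and $u'<1$, which contradicts $u'=u^2c$. If $u'\ge1$, then $c<1$ and $u<1$, which contradicts the same equation. So $u,u'<1$.

Write $u=e^{-y}$ and $u'=e^{-y-\zeta}$, so that $\log c=y-\zeta$. Lemma 3 gives
$$\omega(u)L=2y-\zeta+O(1),\qquad \omega(u')L=2\zeta+O(1),\qquad \omega(u')\asymp e^{-\zeta}\omega(u).$$
The second relation gives $\zeta\ge-O(1)$. The first then gives $\omega(u)L\le2y+O(1)$, so $y\to\infty$. Combining all three gives $\zeta\le O(e^{-\zeta}y)+O(1)$, so $\zeta=O(\log y)$.

It follows that $\omega(u)L\sim2y$ and $y\sim\log L$. The second relation now reads $e^{-\zeta}y\asymp2\zeta+O(1)$. Thus $\zeta\to\infty$ and $\zeta e^\zeta\asymp y$, which yields
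$$Lu'\asymp\zeta\sim\log\log L .$$
As before, $\mathfrak C_A(B)\asymp L$.

Let $\psi(Q)$ be $L/T$ times the determinant of the third $2\times2$ diagonal block of $T^{-1/7}Q^{-1}$. Then $\psi(P_\star)=Lu'$. The whitened gradient of $\log\psi$ is minus a rank-two projector. Therefore
$$d_{\rm AI}(Q,P_\star)\ge2^{-1/2}\,\big|\log\psi(Q)-\log\log\log L\big|-O(1).$$
The function $\psi(Q_T)$ has depth at most two. By Lemma 2, its logarithm is bounded above or is eventually at least $\epsilon\log\log L$. Either case proves the claim. ∎

### B.5 Proof of Proposition 1

The block DFP update of $tI$ is $P(tI)$. On the inputs of B.3, equation (9) gives $\Psi(P(tI))=T^{q/n}$ for every $t$. By (10) and (11), its error is $\Omega(L)=\Omega(D)$.

The sized BFGS update for $(A,B)$ is the inverse of the sized DFP update for $(B,A)$. Inversion is an isometry fixing $I$, so $s_A(B)=s_B(A)^{-1}$. The two rules therefore have the same worst-case error. ∎

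## Appendix C. Proofs for the Refinement

### C.1 Stability of log-determinant barycenters

Fix a *base point* $s_0\in\mathbb R$. Let $\mu_+$ and $\mu_-$ be measures on $[s_0,\infty)$ and $(-\infty,s_0]$ respectively. Assume that either both are Lebesgue measure, or both are finite sums of atoms with mass at least one at $s_0$.

For $\beta\ge0$, let $\mu_\pm^\beta$ be $\mu_\pm$ with additional mass $\beta$ at $s_0$. Define
$$\Phi_\beta(S)=\int\log\det\big(I+F(e^s)^{-1}S\big)\,d\mu_+^\beta(s)+\int\log\det\big(I+S^{-1}F(e^s)\big)\,d\mu_-^\beta(s).$$
By (8), the integrands and their derivatives in $S$ decay exponentially in $|s|$, locally uniformly in $S$. The whitened gradient is $G_+-G_-$, where
$$G_+=\int\Pi_s\,d\mu_+^\beta,\qquad G_-=\int(I-\Pi_s)\,d\mu_-^\beta .$$
The whitened Riemannian Hessian $\mathcal H$ is given by
$$\langle Z,\mathcal HZ\rangle=\int\operatorname{tr}\big(Z\Pi_sZ(I-\Pi_s)\big)\,d(\mu_+^\beta+\mu_-^\beta). \tag{12}$$
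It is positive definite, and $\Phi_\beta$ is coercive. Hence $\Phi_\beta$ has a unique minimizer $S_\beta$ among all SPD matrices, and $S_\beta$ is smooth in $\beta$.

**Lemma 4 (Stability).** *There is a constant $c_n$, depending only on $n$, for which the following hold.*

1. *At $S_\beta$, the map $\mathcal H^{-1}$ preserves positive semidefiniteness.*
2. *$d_{\rm AI}(S_\beta,S_0)\le c_n\log(1+\beta)$.*
3. *If $\|\operatorname{grad}\Phi_\beta(S)\|<\frac12e^{-\sqrt n}\beta$, then $d_{\rm AI}(S,S_\beta)\le1$.*

Part 2 differentiates the minimizer with respect to a weight, as in the stability analysis of Lewis weights (Cohen and Peng, 2015). Part 3 uses a third-derivative bound in the style of Bach (2010).

*Proof.* At $S_\beta$, write $G=G_+=G_-$. We have
$$G\succeq(1+\beta)\Pi_{s_0},\qquad G\succeq(1+\beta)(I-\Pi_{s_0}). \tag{13}$$
For atomic measures this is immediate. For Lebesgue measure it follows from (4), the inequality
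$$\int_0^\infty\sigma(x-s)\,ds=\log(1+e^x)\ge\sigma(x),$$
and its reflection $x\mapsto-x$.

The matrix $\Pi_s$ decreases with $s$. In (12), use $I-\Pi_s\succeq I-\Pi_{s_0}$ under $\mu_+^\beta$, and $\Pi_s\succeq\Pi_{s_0}$ under $\mu_-^\beta$. This gives
$$\langle Z,\mathcal HZ\rangle\ge\operatorname{tr}\big(ZGZ(I-\Pi_{s_0})\big)+\operatorname{tr}\big(ZGZ\,\Pi_{s_0}\big)=\operatorname{tr}(GZ^2). \tag{14}$$

Write $\mathcal H=\mathcal L-\Gamma$, where
$$\mathcal LZ=GZ+ZG,\qquad \Gamma Z=\int\Pi_sZ\Pi_s\,d\mu_+^\beta+\int(I-\Pi_s)Z(I-\Pi_s)\,d\mu_-^\beta .$$
Both $\Gamma$ and $\mathcal L^{-1}:Y\mapsto\int_0^\infty e^{-rG}Ye^{-rG}dr$ preserve positive semidefiniteness. So does $\mathcal T=\mathcal L^{-1}\Gamma$.

By (14), $0\le\langle Z,\Gamma Z\rangle\le\frac12\langle Z,\mathcal LZ\rangle$. The eigenvalues of $\mathcal T$ therefore lie in $[0,\frac12]$. The expansion $\mathcal H^{-1}=\sum_{i\ge0}\mathcal T^i\mathcal L^{-1}$ proves part 1.

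Next, $\Gamma I\preceq2G=\mathcal LI$, so $\mathcal TI\preceq I$. By positivity, $\mathcal T$ is nonexpansive for the spectral norm on symmetric matrices. Also $\det(\mathrm{Id}-\mathcal T)\ge2^{-n(n+1)/2}$. Cramer's rule now bounds $(\mathrm{Id}-\mathcal T)^{-1}$ in terms of $n$ alone.

The whitened velocity of $\beta\mapsto S_\beta$ is
$$(\mathrm{Id}-\mathcal T)^{-1}\mathcal L^{-1}(I-2\Pi_{s_0}).$$
By (13), $I-2\Pi_{s_0}$ lies between $\pm G/(1+\beta)$. Since $\mathcal L^{-1}G=I/2$, the velocity has norm at most $c_n/(1+\beta)$. Integration proves part 2.

For part 3, let $\phi(r)=\Phi_\beta(S_\beta^{1/2}e^{rZ}S_\beta^{1/2})$ with $\|Z\|_F=1$. Then $\phi'(0)=0$, and (13) and (14) give $\phi''(0)\ge\beta/2$.

Up to an affine function of $r$, each integrand has the form $f(r)=\log\det(e^{rZ}+Y)$ with $Y\succ0$. Diagonalize $Z$ and expand the determinant in principal minors of $Y$. This writes $f$ as the logarithm of a positive combination of exponentials, with rates in an interval of length at most $\sqrt n$. Thus $f''$ and $f'''$ are the variance and third central moment of a distribution on that interval, and $|f'''|\le\sqrt n\,f''$.

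It follows that $\phi''\ge\frac12e^{-\sqrt n}\beta$ on $[0,1]$. By convexity, $\phi'(r)\ge\frac12e^{-\sqrt n}\beta$ for all $r\ge1$. This proves part 3. ∎

### C.2 Proof of Theorem 3

**Step 1: a monotone curve.** For $1\le i<d$, put $s_i=\log t_i=(\ell_i+\ell_{i+1})/2$. Put also $s=\log t$ and $\theta=\ell_1+\sum_i\alpha_ih_i$.

The pairs $(s,\theta)$ allowed by the conditions on $\alpha$ form an increasing staircase. Its vertical pieces are $\{s_i\}\times[\ell_i,\ell_{i+1}]$. On its horizontal pieces, $\theta$ is a point of $\{\ell_1,\dots,\ell_d\}$ nearest to $s$.

Define $\varphi(x)=\ell_1+\sum_ih_i\sigma(x-s_i)$. By (4), the matrix equation in (7) is equivalent to
$$J^\top\varphi(\log P)J-\theta I+2\Pi_s-I=0. \tag{15}$$
This is the stationarity equation of an atomic $\Phi_0$ with base point $s$. Its measures $\mu_+$ and $\mu_-$ have masses $(1-\alpha_i)h_i$ and $\alpha_ih_i$ at $s_i$, and each has an additional unit mass at $s$. So (15) has a unique solution $\widetilde S(s,\theta)$, which is continuous and piecewise smooth along the staircase.

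The whitened velocity of $\widetilde S$ is $\mathcal H^{-1}I$ on vertical pieces and $\mathcal H^{-1}(-2\partial_s\Pi_s)$ on horizontal pieces. Both are positive semidefinite by Lemma 4(1). Thus $\widetilde S$ is nondecreasing in the Loewner order.

For large $s$, all $\alpha_i$ equal $1$, and (15) gives $2\Pi_s\succeq I$. This means $\widetilde S\succeq F(e^s)$. For very negative $s$, we get $\widetilde S\preceq F(e^s)$ in the same way. By (8) and continuity, $\det\widetilde S$ takes the value $\delta$, so (7) has a solution.

**Step 2: reduction to one point of the curve.** Let $S$ solve (7), and let $\widetilde S$ be any point of the curve. The two matrices are Loewner comparable, and $\det S=\det S_\star$. Hence
$$d_{\rm AI}(S,\widetilde S)\le|\log\det\widetilde S-\log\det S_\star|\le\sqrt n\,d_{\rm AI}(\widetilde S,S_\star).$$
Therefore
$$d_{\rm AI}(S,S_\star)\le(1+\sqrt n)\,d_{\rm AI}(\widetilde S,S_\star). \tag{16}$$
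It remains to find one point of the curve near $S_\star$.

**Step 3: regularizing the exact problem.** Put $\varepsilon=d_{\rm AI}(S_{\rm in},S_\star)$ and
$$C_1=3\sqrt n\,e^{\sqrt n}(2d+5),\qquad R=C_2(1+\varepsilon),\qquad \beta=C_1R .$$
Choose $C_2\ge1$, depending only on $d$, so that for all $\varepsilon\ge0$,
$$e^R\ge C_1,\qquad \varepsilon+c_n\log(1+\beta)\le R .$$
These parameters are used only in the analysis.

Let $\tau$ be the multiplier in (5), and take Lebesgue measures with base point $\tau$. Since $\log(1+e^x)-\log(1+e^{-x})=x$, the whitened gradient of $\Phi_\beta$ is
$$J^\top(\log P)J-\tau I+\beta(2\Pi_\tau-I). \tag{17}$$
For $\beta=0$ it vanishes at $S_\star$. Let $S'$ be its zero for the chosen $\beta$. Lemma 4(2) gives
$$d_{\rm AI}(S',S_\star)\le c_n\log(1+\beta),\qquad d_{\rm AI}(S',S_{\rm in})\le R .$$
The ordered eigenvalues $x_j$ of $\log P(S')$ therefore satisfy $|x_j-\ell_j|\le R$.

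Now
$$\varphi(x_j)-\ell_j=\sum_ih_i\big(\sigma(x_j-s_i)-\mathbf 1_{i<j}\big).$$
Since $R\ge1$, each term has absolute value at most $h_i\min(1,e^{R-h_i/2})\le2R$. Hence
$$|\varphi(x_j)-x_j|\le2dR. \tag{18}$$

**Step 4: choosing the staircase point.** We claim that some $(s,\theta)$ on the staircase satisfies
$$|\theta-\tau|\le2R,\qquad \|\Pi_s-\Pi_\tau\|_{\rm op}\le e^{-R}\quad\text{at }S'. \tag{19}$$

If some $\ell_j$ is within $2R$ of $\tau$, take $s=\tau$ and let $\theta$ be a nearest $\ell_j$.

Otherwise, recall that $\tau$ lies between the extreme eigenvalues of $\log P_\star$, and hence in $[\ell_1-R,\ell_d+R]$. So $\tau\in(\ell_i+2R,\ell_{i+1}-2R)$ for some $i$. Take $(s,\theta)=(s_i,\tau)$. Each $x_j$ lies on the same side of $s$ and $\tau$, at distance at least $R$ from both. Equation (4) then gives (19).

**Step 5: comparison.** Add mass $\beta$ to the atomic problem at $(s,\theta)$. Its whitened gradient is
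$$J^\top\varphi(\log P)J-\theta I+(1+\beta)(2\Pi_s-I).$$
Evaluate this at $S'$ and subtract (17), which vanishes there. By (18) and (19), its spectral norm is at most
$$2dR+2R+1+2\beta e^{-R}\le(2d+5)R .$$
Its Frobenius norm is therefore less than $\frac12e^{-\sqrt n}\beta$.

By Lemma 4(3), the minimizer of this regularized atomic problem is within distance $1$ of $S'$. By Lemma 4(2), it is within $c_n\log(1+\beta)$ of $\widetilde S(s,\theta)$. Thus
$$d_{\rm AI}(\widetilde S(s,\theta),S_\star)\le1+2c_n\log(1+\beta).$$
Since $\beta=C_1C_2(1+\varepsilon)$, inequality (16) completes the proof. ∎

### C.3 Proof of Corollary 1

Start from $F(\hat t)$ and apply a semialgebraic selection of the solutions of (7) repeatedly. After $j$ steps the depth is at most $j$, and the output is feasible. By Theorems 1 and 3, the errors satisfy
$$\varepsilon_0\le\gamma W(2+\sqrt2D),\qquad \varepsilon_{j+1}\le C_d\log(2+\varepsilon_j).$$

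Put $a_0=\max(e,D)$ and $a_{j+1}=\max(e,\log a_j)$. Choose $C$, depending only on $d$, so that $\varepsilon_0\le Ca_1$ and $C\ge C_d(1+\log(2+C))$. For $a\ge e$ we then have $C_d\log(2+Ca)\le C\log a$. Induction gives $\varepsilon_j\le Ca_{j+1}$ for all $j$, which proves both statements. ∎

## Appendix D. Closest-Work Comparison

The table separates the earlier results from what is added here.

| Work | Earlier result | Added here, for fixed $m\ge1$ and $n\ge2$ |
|---|---|---|
| Li (2026) | Canonical controller and a linearly convergent solver with one matrix logarithm per step | Lower bounds for all formulas of depth zero and one, with matching constructions; the same at depth two for $(m,n)=(3,4)$ |
| Hoshino (1972) | A self-dual single-secant formula | Its sized block form is optimal among depth-zero formulas, up to an additive constant |
| Lim (2004) | Closed-form projections onto selected geodesic submanifolds | For action fibers, no formula of depth at most one stays at bounded distance from the projection |
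| van den Dries et al. (1997) | Structure of exp-log growth rates | Explicit secant data whose controllers have growth rates unavailable at low depth |
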